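# End of the free-energy plateau in the learning of modules in sparse networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to choose the number of modules in a network is to fit stochastic block models with more and more groups, until the free energy reaches a plateau. We determine where this plateau ends. Let a network of $N$ nodes be drawn from any fixed sparse block model with a giant component. Fit it with unrestricted affinities and $q$ groups, at least the true number. We prove that the exact free energy per node stays on the plateau if and only if $q=o(\sqrt N)$. For $\log^{40}N\le q=o(\sqrt N)$, the spurious gain in log-likelihood is $q^2$ up to powers of $\log(N/q^2)$. For $\sqrt N\le q\le N$ it is $\beta\log(q^2/N)+O(N)$, where $\beta$ is the number of independent cycles of the network. Without a giant component, or with a fixed bound on the rescaled fitted affinities, the plateau never ends.

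---

Social, biological and technological networks are routinely summarized by dividing their nodes into modules. The number of modules is seldom known, and a finer division always seems to fit better. Decelle, Krzakala, Moore and Zdeborová [1] proposed to sum over all divisions and minimize the resulting free energy over the parameters of a block model. They reported that this minimum stops falling once the true number of groups is reached. No penalty for extra parameters is involved, since the entropy of the assignments plays that role. The criterion has since been studied numerically for small numbers of groups [2,3].

In this Letter we ask how long the plateau lasts, and what follows it. We study the exact free energy, which Belief Propagation is meant to approximate. The network comes from an arbitrary fixed block model of bounded average degree, whose modules may be detectable or not.

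If the network has a giant component and the fitted affinities are unrestricted, the plateau ends at the scale of $\sqrt N$ groups. Any positive multiple of $\sqrt N$, however small, already lowers the free energy. Earlier rigorous work on likelihood-based model selection bounds the spurious gain from above, in order to justify penalties when degrees diverge [4,5]. The best such bound that we know is $O(q^2\log N)$, obtained by counting types [5]. We know of no corresponding lower bound for sparse networks, where the usual $\chi^2$ theory can fail [6]. The scale $\sqrt N$ is familiar from other questions: as a sufficient condition for fitting assignments [7], as a limit of description-length methods [8], and as a change in the algorithmic threshold when the *true* groups are numerous [9].

Beyond the plateau we find the exact rate of descent. Counting types suggests that every edge contributes $\log(q^2/N)$. In fact a spanning forest is used up in paying for the labels, and only the remaining edges contribute. The slope is therefore the cycle rank of the network.

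***Stochastic block models.*** A model $\theta$ with $q$ groups consists of probabilities $n_a\ge0$ summing to one and a symmetric matrix $p_{ab}\in[0,1]$. It produces an assignment $t=\{t_i\}$ and a graph $G$ with edge set $E$ with probability

$$P(G,t\mid\theta)=\prod_i n_{t_i}\prod_{ij\in E}p_{t_it_j}\prod_{ij\notin E}(1-p_{t_it_j}).\tag{1}$$

The observed network is drawn from a model $\theta_0$ with $q_0$ groups, proportions $n^0_a>0$ and affinities $c_{ab}/N$. Here $q_0$, $n^0_a$ and $c_{ab}\ge0$ do not depend on $N$. Let $s_i$ be the true labels, and let $\rho$ be the largest eigenvalue of $M_{ab}=c_{ab}n^0_b$. A giant component exists exactly when $\rho>1$ [10].

We write $m$ for the number of edges, $d_i$ for the degrees and $\kappa$ for the number of components. The *cycle rank* is $\beta=m-N+\kappa$. The letter $C$ denotes positive constants that depend only on $\theta_0$ and may change between occurrences, and $\asymp$ means equality up to such constants. "With high probability" (w.h.p.) refers to $N\to\infty$.

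Since $G$ can be coupled as a subgraph of a sparse Erdős–Rényi graph, w.h.p.

$$\sum_i d_i^2\le CN,\qquad \max_i d_i\le\log N.\tag{2}$$

The expected number of cycles of length $r$ is at most $\operatorname{tr}(M^r)/(2r)\le q_0\rho^r/(2r)$. Hence w.h.p. at most $\sqrt N$ cycles are shorter than $(\log N)/C$, and

$$G\text{ has at most }CN/\log N\text{ node-disjoint cycles.}\tag{3}$$

We will use a standard *cutting rule*. For integers $d,L\ge1$, a forest with $v$ nodes and degrees at most $d$ can be cut into trees of at most $dL$ nodes by deleting at most $v/L$ edges. To see this, root each tree, and repeatedly detach a deepest subtree having at least $L$ nodes. Such a subtree has at most $1+d(L-1)$ nodes.

***Bayesian inference and the plateau.*** Let $P(G\mid\theta)=\sum_tP(G,t\mid\theta)$. Up to a term independent of $\theta$, the free energy of [1] is $f(\theta)=-N^{-1}\log P(G\mid\theta)$. We study

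$$\Delta_q=\max_{\theta\text{ with }q\text{ groups}}\log\frac{P(G\mid\theta)}{P(G\mid\theta_0)}=N\Big[f(\theta_0)-\min_\theta f(\theta)\Big].$$

This is nondecreasing in $q$, and nonnegative for $q\ge q_0$. Being on the plateau means that $\Delta_q/N\to0$ in probability.

Keeping only the true assignment bounds $P(G\mid\theta_0)$ from below. Replacing each edge factor by its maximum bounds it from above. Thus w.h.p.

$$e^{-CN}N^{-m}\le P(G\mid\theta_0)\le e^{CN}N^{-m}.\tag{4}$$

The existence of the plateau follows by counting types, as in [5]. The type $\tau$ of $(G,t)$ lists the group sizes and the numbers of edges between all $\bar q=q(q+1)/2$ pairs of groups. The probability (1) depends on $(G,t)$ only through $\tau$, so it is maximized by a model $\theta_\tau$. Therefore $\max_\theta P(G\mid\theta)\le\sum_\tau P(G\mid\theta_\tau)$, where w.h.p. only types with at most $CN$ edges are needed. Each ratio $P(G\mid\theta_\tau)/P(G\mid\theta_0)$ has expectation at most one. By Markov's inequality, w.h.p.

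$$\Delta_q\le\log\left[N\binom{N+q}{q}\binom{CN+\bar q}{\bar q}\right].\tag{5}$$

***Overfitting below $\sqrt N$ groups.*** Our first result shows that (5) is tight up to logarithms.

**Theorem 1.** *Let $\log^{40}N\le q=o(\sqrt N)$ and $\ell=\log(N/q^2)$. Then w.h.p. $\Delta_q\le q^2\ell$. If $\rho>1$, then also w.h.p. $\Delta_q\ge q^2\ell^{-22}$.*

The upper bound follows from (5), whose right side is $(1/2+o(1))q^2\ell$. For the lower bound, we carry rare colors along a thin forest and let the affinities memorize some edges that join its branches. We then sum over the ways in which the colors spread from the forest. This is a percolation problem, which we tune close to its critical point.

Assume $\rho>1$, note that $\ell\to\infty$ and $\ell\le\log N$, and put

$$k=\lfloor q/q_0\rfloor-1,\qquad K_0=k^2\ell^{-22},\qquad\lambda=(1-1/\ell)/\rho.$$

Open each edge of $G$ independently with probability $\lambda$, and call the set of open edges $A$.

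**Lemma.** *W.h.p. $G$ contains a forest $F$, with node set $S$, and a set $B$ of $K$ further edges with both ends in $S$, such that:*

*(a) $K_0/C\le K\le\ell K_0$ and $|S|\le K\log_\rho(N/K)+CK$. The forest $F$ has at most $K/\log N$ trees.*

*(b) Given $G$, the following event $\mathcal E$ has probability at least $e^{-CK}$. All edges of $B$ are closed. Each component of $A\cup F$ contains at most one tree of $F$ and at most $\log^8N$ nodes. The components meeting $S$ have at most $CK\ell^4$ nodes in total.*

*Proof.* Condition on the true labels, whose frequencies are w.h.p. $n_a^0+O(N^{-1/3})$, and write $p_{ij}=c_{s_is_j}/N$. Since $c_{ab}$ is symmetric, $M$ splits into irreducible blocks. Joining their Perron vectors gives $u\in(0,1]^{q_0}$ with $Mu\le\rho u$, with equality on some block $I$. For $\delta=1/(2\ell)$ and large $N$,

$$\lambda\sum_jp_{ij}u_{s_j}\le(1-\delta)u_{s_i}.\tag{6}$$

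*The forest.* Let $V_0$ consist of $\lceil\log N\rceil$ nodes with labels in $I$, and let $V_r$ be the set of nodes at distance $r$ from $V_0$. Reveal these layers up to the first $r$ with $\rho^r\log N\ge\sqrt{K_0N}$. Call the last layer $V_*$ and the union of the layers $R$. Then reveal all edges inside $R$.

Put $Y_r=\sum_{i\in V_r}u_{s_i}\asymp|V_r|$. Given the layers up to $r$, unexplored nodes join $V_{r+1}$ independently. So $Y_{r+1}$ has variance $O(Y_r)$ and mean

$$\rho Y_r\left[1+O\big(N^{-1/3}+|V_0\cup\dots\cup V_r|/N\big)\right].$$

By Chebyshev's inequality it is within $Y_r^{2/3}$ of its mean, except with probability $O(Y_r^{-1/3})$. Inductively the layers grow geometrically, and the relative errors and failure probabilities sum to $o(1)$. Hence w.h.p. $|V_r|\asymp\rho^r\log N$ for all revealed layers, and $|R|\asymp\sqrt{K_0N}$.

Let $T$ be a breadth-first forest on $R$ rooted at $V_0$. Let $B$ consist of all other edges inside $R$. An edge of $B$ either lies within a layer or is an extra edge from a node to the preceding layer. Given $V_r$, the expected number of either kind starting in $V_r$ is $O(|V_r|^2/N)$. These bounds sum to $O(K_0)$, so w.h.p. $K\le\ell K_0$. Conversely, given the layers before $V_*$, the number of nodes of $V_*$ with at least two neighbors in the preceding layer is a sum of independent indicators, with mean $\asymp K_0$. So w.h.p. $K\ge K_0/C$.

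Let $F_0$ be the union of the paths in $T$ from the ends of the edges of $B$ to $V_0$, and let $S$ be its node set. At most $\frac12\log_\rho(N/K)+C$ layers have $\rho^r\log N\ge K$, and the other layers contain $O(K)$ nodes together. Thus

$$|S|\le\sum_r\min(|V_r|,2K)\le K\log_\rho(N/K)+CK\le CK\ell.$$

By (2) and the cutting rule, deleting a set $B'$ of at most $CK/\log^2N$ edges from $F_0$ leaves a forest $F$ whose trees have at most $\log^4N$ nodes. It has at most $|V_0|+|B'|\le K/\log N$ trees. This proves (a).

*Cluster sizes.* Let $\mathcal C(i)$ be the open cluster of $i$. Averaged over $G$ and $A$, its size is dominated by that of a branching process in which $i$ has a child $j$ with probability $\lambda p_{ij}$. Put $z=\frac12\delta^2\min_au_a$ and $g_i=1+\delta u_{s_i}$. By (6),

$$e^z\prod_j\big[1+\lambda p_{ij}(g_j-1)\big]\le e^{z+(1-\delta)\delta u_{s_i}}\le g_i.$$

Induction on the number of generations gives $\mathbb E\,e^{z|\mathcal C(i)|}\le g_i\le2$. Let $\Xi=\sum_ie^{z|\mathcal C(i)|}$. By Markov's inequality, w.h.p. $G$ satisfies $\mathbb E_A\Xi\le\ell N/2$. Jensen's inequality gives

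$$\sum_{i\in S}|\mathcal C(i)|\le z^{-1}|S|\log(\Xi/|S|).\tag{7}$$

The right side is at most $CK\ell^4$, both in $A$-expectation and on the event $\Xi\le\ell N$. That event has probability at least $1/2$, and on it every cluster has at most $C\log^3N$ nodes.

*Separation.* An *excursion* is a path that starts in $S$, follows $T$ without meeting $S$ again to a node $w\in V_*$, and then returns to $V_*$ through nodes outside $R$. Its first part may have length zero.

For each $w$ there is at most one possible first part, because $S$ meets each tree of $T$ in a connected set. Let $\phi(w)$ be the probability that this part is open, or zero if there is none. By (7), $\sum_w\phi(w)\le CK\ell^4$.

The pairs of nodes used by the second part have not been revealed. By (6), the conditional expectation of the sum of $\lambda^{\rm length}$ over all second parts starting at $w$ is at most $C\ell|R|/N\le C\ell e^{-\ell/2}$. So w.h.p.

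$$\sum_{\text{excursions}}\lambda^{\rm length}\le\ell^2e^{-\ell/2}\sum_w\phi(w)\le K.$$

Harris's inequality states that decreasing events are positively correlated under a product measure [11]. Since $\lambda\le1/\rho<1$, it shows that the following hold together with probability at least $e^{-CK}$: the edges of $B\cup B'$ are closed, no excursion is open, and $\Xi\le\ell N$.

On this event, suppose that $A\cup F$ joins two trees of $F$, and take a shortest such path. Its interior avoids $S$ and it has no edge of $F$, so it is open. If it stays in $R$, it lies in $T\setminus B'$. But a path of $T$ between nodes of $S$ lies in $F_0$, so it would lie in $F$. If it leaves $R$, it begins with an open excursion. Both cases are impossible.

Each component of $A\cup F$ is therefore a union of at most $\log^4N$ clusters. The size bounds in $\mathcal E$ follow from $\Xi\le\ell N$ and (7). ∎

*Proof of the lower bound in Theorem 1.* Take colors $x\in\{0,1,\dots,k\}$ and put

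$$\epsilon=\frac{K\ell^{10}}N,\qquad\pi_0=1-\epsilon,\qquad\pi_x=\frac\epsilon k\quad(x\ge1),\qquad\mu=\frac{k^2}{\epsilon^2N}.$$

Give the trees of $F$ independent uniform colors in $\{1,\dots,k\}$, and call this coloring $\chi$. Let $H$ be the symmetric set of ordered pairs of colors found at the ends of the edges of $B$, so that $|H|\le2K$. Define

$$W_{xx'}=1-\lambda+\lambda\,\frac{\mathbf 1\{x=x'\}}{\pi_x}+\mu\,\mathbf 1\{(x,x')\in H\}.$$

The fitted model $\theta_\chi$ has groups $(a,x)$, proportions $n^0_a\pi_x$ and affinities $c_{ab}W_{xx'}/N$. It has at most $q$ groups. It is a valid model for large $N$, since $\epsilon$, $k/(\epsilon N)$ and $\mu/N=(k/(\epsilon N))^2$ all tend to zero.

Now let $t$ run over all assignments to the $q_0$ original groups, and write $p_{ij}=c_{t_it_j}/N$ and $W_{ij}=W_{x_ix_j}$. Then

$$P(G\mid\theta_\chi)=\sum_tP(G,t\mid\theta_0)\sum_{\{x_i\}}\Psi_t\prod_i\pi_{x_i}\prod_{ij\in E}W_{ij},\qquad\Psi_t=\prod_{ij\notin E}\frac{1-p_{ij}W_{ij}}{1-p_{ij}}.\tag{8}$$

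We will bound the $\chi$-average of the inner sum uniformly in $t$. This is why detectability plays no role.

*Non-edges.* Let $N_a$ count the nodes with $t_i=a$, and let $N_{ax}$ count those that also have color $x$. Put $D_{ax}=N_{ax}-N_a\pi_x$. Call the coloring *balanced* if $|D_{ax}|\le\ell^{-5}N\pi_x$ for all $a$ and all $x\ge1$. In that case $|D_{a0}|\le\ell^{-5}\epsilon N$, and each color $x$ is used at most $2N\pi_x$ times.

Using $-\log(1-v)\le v+v^2$ for $0\le v\le1/2$, we get

$$-\log\Psi_t\le C+\tfrac12\sum_{i,j}\big[p_{ij}(W_{ij}-1)+p_{ij}^2W_{ij}^2\big].$$

Here we have extended the sum to the edges and the diagonal, which adds $O(N)$ terms, each at least $-C/N$. For a balanced coloring,

$$\sum_{i,j}p_{ij}(W_{ij}-1)\le\frac\lambda N\sum_{a,b,x}c_{ab}\frac{D_{ax}D_{bx}}{\pi_x}+\frac{C\mu K}N\Big(\frac{\epsilon N}k\Big)^2\le C\ell^{-10}\epsilon N+CK\le CK,$$

$$\sum_{i,j}p_{ij}^2W_{ij}^2\le C\big(k+K\mu/N\big)\le CK.$$

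So $\Psi_t\ge e^{-CK}$, whatever the set $H$ is.

*Edges.* On $B$ keep only the term $\mu$ of $W$. On the other edges drop that term, and expand as Fortuin and Kasteleyn did for the Potts model [12]. An edge is closed with weight $1-\lambda$, or open with weight $\lambda\mathbf 1\{x_i=x_j\}/\pi_{x_i}$. An open component with $v$ nodes has at least $v-1$ edges, so giving it the color $x$ contributes at least $\pi_x$.

Keep only the open sets $A\supseteq F$ that belong to $\mathcal E$, and only the colorings that agree with $\chi$. The event $\mathcal E$ does not depend on the states of the edges of $F$, so these sets have total probability at least $\lambda^{|S|}e^{-CK}$. The components with prescribed colors contribute at least $(\epsilon/k)^{K/\log N}\ge e^{-K}$. The sum over the other components is at least an expectation over independent colors with law $\pi$.

Fix such an $A$ and average also over $\chi$. All components now have independent colors. For $x\ge1$, the count $N_{ax}$ is a sum of independent terms, each at most $\log^8N$. Its mean differs from $N_a\pi_x$ by at most $CK\ell^4/k=o(\ell^{-5}N\pi_x)$. By Bernstein's inequality, the coloring fails to be balanced with probability at most

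$$2q\exp\Big(-\frac{K}{Ck\log^8N}\Big)=o(1),$$

because $K/k\ge(\log^{18}N)/C$.

Averaging (8) over $\chi$ therefore gives $e^{\Delta_q}\ge\mu^K\lambda^{|S|}e^{-CK}$. By part (a) of the Lemma,

$$\lambda^{|S|}\ge(K/N)^Ke^{-CK},\qquad\frac{\mu K}N=\frac{k^2}{K\ell^{20}}\ge\ell.$$

Hence $\Delta_q\ge K(\log\ell-C)\ge q^2\ell^{-22}$ for large $N$. ∎

***Overfitting above $\sqrt N$ groups.*** Here we determine the free energy per node up to a bounded error.

**Theorem 2.** *For every $\theta_0$, w.h.p. and simultaneously for all $q\ge\sqrt N$,*

$$\left|\Delta_q-\beta\log\frac{\min(q,N)^2}{N}\right|\le CN.$$

*Proof.* First let $\sqrt N\le q\le N$, and put $y=q^2/N\in[1,N]$. By (4), it suffices to show that $\max_\theta P(G\mid\theta)$ is within a factor $e^{CN}$ of $N^{-m}y^\beta$.

*Lower bound.* We cut a spanning forest into pieces, a device also used to bound modularity [13]. Let $U$ be the union of the components of $G$ that contain a cycle, and let $L=\lceil2\sqrt{N/q}\,\rceil$. Thus $4N/q\le L^2\le9N/q$.

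In a spanning forest of $U$, delete the edges at nodes of degree greater than $L$, and then apply the cutting rule. By (2), at most $CN/L$ edges are deleted, and the remaining trees have at most $L^2$ nodes. Pack these trees greedily into groups of between $L^2$ and $2L^2$ nodes, the last group possibly smaller. This uses at most $q/4+1$ groups. Put all nodes outside $U$ in a group $0$.

Take $n_0=1/2$ and the other proportions equal. Set $p_{00}=1/N$ and $p_{aa}=L^{-2}$ for $a\neq0$. For $a\ne b$, set $p_{ab}=L^{-4}$ if an edge joins the two groups, and $p_{ab}=0$ otherwise. Then $\sum_{i<j}p_{t_it_j}\le CN$, so the non-edges contribute at least $e^{-CN}$.

Let $m_U$ be the number of edges in $U$. The surviving forest edges contribute $L^{-2}$ each. The other edges in $U$, at most $\beta+CN/L$ in number, contribute at least $L^{-4}$ each. Therefore

$$P(G,t\mid\theta)\ge e^{-CN}(qL^2)^{-|U|}L^{-4\beta}N^{-(m-m_U)}\ge e^{-CN}N^{-m}y^\beta\,N^{-(|U|+\beta-m_U)}.$$

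The number $|U|+\beta-m_U$ counts the components of $U$. By (3), the last factor is at least $e^{-CN}$.

*Upper bound: normalization.* There are at most $4^N$ vectors of group sizes $N_a=N\nu_a$. So we may fix $\nu$ and sum only over assignments with these sizes. Ignore empty groups, and set $p_{aa}=0$ if $N_a=1$, which does not change (1). Put

$$\Sigma=\sum_{a,b}p_{ab}N_aN_b,\qquad\omega_{ab}=p_{ab}N_aN_b/\Sigma.$$

Thus $\omega$ is a symmetric matrix with total sum one; if $\Sigma=0$, take any such nonnegative matrix. We have $\prod_in_{t_i}\le\prod_i\nu_{t_i}$. The non-edges contribute at most $e^{m-\Sigma/4}$, and $\Sigma^me^{m-\Sigma/4}\le(4m)^m$. Hence

$$P(G,t\mid\theta)\le e^{CN}N^{-m}w(t),\qquad w(t)=\prod_i\nu_{t_i}\prod_{ij\in E}\frac{\omega_{t_it_j}}{\nu_{t_i}\nu_{t_j}}.$$

We must show that $\sum_tw(t)\le e^{CN}y^\beta$ for all $\omega$ at once. A union bound over all $\omega$ is too costly, so we apply one to its large entries only.

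*Large entries.* For integers $r\ge0$ with $2^r\le2\log N$, put $h_r=2N2^{-r}$. An *$r$-table* is a symmetric $q\times q$ matrix $\bar\omega$ of nonnegative integer multiples of $2^r/N$, with total sum at most $2$. The number of $r$-tables is at most $(e+eq^2/h_r)^{h_r}\le e^{CN}y^{h_r}$. Define

$$Z(\nu,\bar\omega)=\sum_U\sum_{t_U}\prod_{i\in U}\nu_{t_i}\prod_{ij\in E,\ i,j\in U}\Big(1+\frac{\bar\omega_{t_it_j}}{\nu_{t_i}\nu_{t_j}}\Big).$$

Here $U$ is now any set of nodes, and $t_U$ is any assignment on $U$ that uses each label $a$ at most $N_a$ times.

Given the true labels, edges are independent, with probabilities at most $C/N$. So the last product has expectation at most $\exp(CN\sum_{a,b}\bar\omega_{ab})$, and $\mathbb EZ\le e^{CN}$. By Markov's inequality and a union bound, w.h.p.

$$Z(\nu,\bar\omega)\le e^{CN}y^{h_r}\quad\text{for all }q,\ \nu,\ r\text{ and all }r\text{-tables }\bar\omega.\tag{9}$$

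*Choice of scale.* Fix an assignment $t$. Let $G_r$ be the graph on all $N$ nodes formed by the edges with $N\omega_{t_it_j}>2^r$. Let $J$ be the least $r\ge0$ such that

$$\beta(G_r)\ge h_r\qquad\text{or}\qquad2^r\ge\log N.$$

Let $U$ and $E'$ be the nodes and edges of those components of $G_J$ that contain a cycle. Then $|E'|-|U|\ge0$. In both stopping cases, using (3) in the first,

$$|E'|-|U|\ge h_J-CN/\log N.$$

Contract $U$ to one node. Build a spanning forest $F$ of the contracted graph greedily, in decreasing order of $\omega_{t_it_j}$, and let $X=E\setminus(E'\cup F)$. The edges of $G_J$ outside $E'$ form trees disjoint from $U$, so they all enter $F$. Thus $X$ has no edge of $G_J$.

Let $G'$ be either $G$ or some $G_r$ with $r<J$. Then $F\cap G'$ is a spanning forest of the contraction of $G'$, so it has at least $N-|U|-\kappa(G')$ edges. Since $E'\subseteq G'$,

$$|X\cap G'|\le\beta(G')-(|E'|-|U|).$$

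Taking $G'=G$, and then $G'=G_r$ with the minimality of $J$, we obtain

$$|X|\le\beta-h_J+\frac{CN}{\log N},\qquad\prod_{ij\in X}N\omega_{t_it_j}\le2^{\sum_{r<J}|X\cap G_r|}\le2^{\sum_rh_r}\le2^{4N}.\tag{10}$$

The saving of $h_J$ edges in (10) will cancel the cost of the union bound (9).

*Summation.* Suppose that $\xi_i\ge0$ and $\sum_i\xi_i\le N$, and that $0\le d_i'\le d_i$ are integers. Since $\xi^d\le d!\,e^\xi$, (2) gives

$$\prod_i\xi_i^{d_i'}\le e^N\prod_id_i!\le e^{CN}.\tag{11}$$

An edge of $X$ contributes to $w(t)$ the factor $y\,(N\omega_{t_it_j})\,\xi_i\xi_j$, where $\xi_i=1/(q\nu_{t_i})$. These $\xi_i$ have sum at most $N$. By (10) and (11), the edges of $X$ together contribute at most $e^{CN}y^{\beta-h_J}$.

Root $F$ at $U$, and at the lowest-numbered node of each other tree. Write $\omega_{ab}/\nu_a=g_aQ_{ab}$, where $g_a=\sum_b\omega_{ab}/\nu_a$ and $Q$ is a stochastic matrix. A node $i\notin U$ with parent $j$ contributes, together with the edge $ij$, the factor $g_{t_j}Q_{t_jt_i}$. Since $\sum_jg_{t_j}=N$, the product of the factors $g$ is at most $e^{CN}$ by (11).

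Finally, form a $J$-table $\bar\omega$ by rounding the entries $\omega_{ab}>2^J/N$ up to multiples of $2^J/N$, and setting the others to zero. We have shown that

$$w(t)\le e^{CN}y^{\beta-h_J}\prod_{i\in U}\nu_{t_i}\prod_{ij\in E,\ i,j\in U}\Big(1+\frac{\bar\omega_{t_it_j}}{\nu_{t_i}\nu_{t_j}}\Big)\prod_{\text{roots }i\notin U}\nu_{t_i}\prod_{i\text{ with parent }j}Q_{t_jt_i}.$$

Sum this over the assignments that give a fixed triple $(J,U,F)$. If we drop all constraints on the labels outside $U$, the last two products sum to one. The remaining sum over $t_U$ is at most $Z(\nu,\bar\omega)$. By (9), the total is at most $e^{CN}y^\beta$. There are at most $e^{CN}$ triples, which proves the upper bound.

*More than $N$ groups.* Every block model gives equal probabilities to isomorphic graphs, so $P(G\mid\theta)\le|\mathrm{Aut}\,G|/N!$. An automorphism is specified by the image of one node in each component and by a bijection of neighborhoods at each node. So $|\mathrm{Aut}\,G|\le N^\kappa\prod_id_i!$, and $P(G\mid\theta)\le e^{CN}N^{\beta-m}$. The matching lower bound is $\Delta_q\ge\Delta_N$. ∎

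***Plateaus without an end.*** The constructions above use many cycles, and rescaled affinities $Np_{ab}$ that grow with $N$. Both are necessary.

**Theorem 3.** *We have $\sup_q\Delta_q/N\to0$ in probability in either of the following cases:*

*(a) $\rho\le1$;*

*(b) $\rho$ is arbitrary, but the fitted models must satisfy $Np_{ab}\le\Gamma$ for a fixed $\Gamma\ge\max c_{ab}$.*

*Proof.* (a) Let $[G]$ be the isomorphism class of $G$. For every $\theta$,

$$\frac{P(G\mid\theta)}{P(G\mid\theta_0)}=\frac{P([G]\mid\theta)}{P([G]\mid\theta_0)}\le\frac1{P([G]\mid\theta_0)}.$$

The expected number of cycles is at most $q_0\log N$, so w.h.p. $\beta\le\log^2N$. Fix $\eta>0$. The local limit of $G$ is the Poisson branching process with mean matrix $M$, which is almost surely finite when $\rho\le1$ [10]. So for some fixed $L$, w.h.p. at most $\eta N$ nodes lie in components of more than $L$ nodes.

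We count the isomorphism classes with these two properties. The small components can be chosen in polynomially many ways. A spanning forest of the others can be chosen in at most $4^{\eta N+1}$ ways, and the remaining edges in at most $N^{2\log^2N}$ ways. This gives at most $e^{2\eta N}$ classes. Those of probability below $e^{-3\eta N}$ have total probability $o(1)$. So w.h.p. $\sup_q\Delta_q\le3\eta N$.

(b) We adapt the counting lemma of graph limit theory [14]. Write $\gamma_{ab}=Np_{ab}$ and fix $0<\delta<1$. Adding $\delta$ to every $\gamma_{ab}$ lowers $\log P(G\mid\theta)$ by at most $\delta N$. So assume $\delta\le\gamma_{ab}\le\Gamma+1$.

We use the weak regularity lemma [15]. For each $\eta>0$, the groups can be merged into at most $q(\eta,\Gamma)$ classes so that the class averages $\bar\gamma$ satisfy

$$\Big|\sum_{a,b}n_an_b(\gamma_{ab}-\bar\gamma_{ab})\psi_a\psi'_b\Big|\le\eta\qquad\text{for all }\psi,\psi'\in[0,1]^q.$$

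In the sum of (1) over $t$, replace $\gamma$ by $\bar\gamma$ for one pair $ij$ at a time. With all other labels fixed, the other factors give independent laws to $t_i$ and $t_j$. Their densities with respect to $\{n_a\}$ are at most $\Lambda^{d_i+1}$ and $\Lambda^{d_j+1}$, where $\Lambda$ depends only on $\delta$ and $\Gamma$. The mean of $\gamma-\bar\gamma$ under these laws therefore has absolute value at most

$$\eta_{ij}=\min(\eta\Lambda^{d_i+d_j+2},\ \Gamma+1).$$

The step changes the logarithm of the sum by at most $\eta_{ij}/\delta$ for an edge, and by at most $2\eta_{ij}/N$ for a non-edge.

By (2), the nodes of degree above $d$ have total degree at most $CN/d$. Choosing $d$ large and then $\eta$ small makes the total change at most $\delta N$. The final model has a bounded number of groups, so its gain is $O(\log N)$ by (5). As $\delta$ is arbitrary, (b) follows. ∎

***Phase diagram.*** We now assemble these results for unrestricted fits.

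**Corollary.** *Let $\rho>1$ and $q=q(N)\ge q_0$. Then $\Delta_q/N\to0$ in probability if and only if $q=o(\sqrt N)$.*

*Proof.* Sufficiency follows from Theorem 1 and monotonicity. Conversely, suppose that $q/\sqrt N$ stays bounded away from zero along a subsequence. Apply Theorem 1 to some $q'\le q$ with $q'^2/N\to0$ sufficiently slowly. For any prescribed $\eta_N\to0$, this gives $\Delta_q\ge\eta_NN$ w.h.p. along the subsequence. That excludes convergence to zero. ∎

By local convergence, $\beta/N$ tends in probability to a constant $b$. It is positive for $\rho>1$, because the Lemma gives $\beta\ge K$ and $K/N$ may vanish arbitrarily slowly. For $\rho>1$ and $q=\lfloor N^\alpha\rfloor$ we thus have, w.h.p.,

$$\Delta_q=\begin{cases}N^{2\alpha+o(1)},&0<\alpha<1/2,\\(2\alpha-1+o(1))\,bN\log N,&1/2<\alpha\le1,\\(1+o(1))\,bN\log N,&\alpha\ge1.\end{cases}$$

When all groups have the same average degree $c>1$, as in planted partitions and colorings, the local limit is a Poisson tree of mean $c$. Then

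$$b=\tfrac c2\,\sigma(2-\sigma)-\sigma,\qquad\sigma=1-e^{-c\sigma},\quad\sigma>0.$$

For the example $c=3$ of [1], this gives $b\approx0.554$, whereas counting types gives the coefficient $c/2=1.5$. The value of $b$ does not depend on $c_{\rm out}/c_{\rm in}$. The descent has the same slope in the undetectable, hard and easy phases.

***Real-world networks.*** The construction in Theorem 2 is deterministic. It applies to any connected network with $\sum_id_i^2=O(N)$. For $\sqrt N\le q\le N$, it improves on the best one-group log-likelihood by at least $(m-N+1)\log(q^2/N)-O(N)$. A free energy that falls at this rate for $q\gg\sqrt N$ is therefore no evidence of modules. This does not explain the decrease seen on real networks at small $q$ [2].

***Conclusion.*** Summing over assignments protects the free energy per node against overfitting for $o(\sqrt N)$ groups. For sparse block models with a giant component, fitted without restrictions, the protection stops there. Each independent cycle then yields $\log(q^2/N)$ of spurious log-likelihood, up to a total error $O(N)$, until $q$ reaches $N$. We have not determined the correct power of $\log(N/q^2)$ in Theorem 1, nor whether $\Delta_q/N$ has a limit when $q/\sqrt N$ tends to a positive constant. It is also open whether expectation-maximization with Belief Propagation finds the overfitted models from a random start.
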